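# A Short Proof of Convergence for IHT with Monotone Costs of Non-zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue (2019) analyzed iterative hard thresholding (IHT) under a monotone cost on the support, with the projection computed by the cost-benefit greedy algorithm (CBG). His theorem gives linear convergence to a neighborhood of a target solution. It requires a twice continuously differentiable loss with restricted strong convexity and smoothness, a cost with positive superadditivity ratio and restricted inverse curvature, and a sufficiently relaxed budget. We give a short proof with the same constants. The projection is handled by summing one inequality over the selected coordinates outside the target support, so no approximation guarantee for CBG is needed. The same proof shows that the logarithmic term in the budget can be replaced by a term independent of the desired accuracy.

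## 1 INTRODUCTION

Sakaue (2019) proved two guarantees for optimization under a monotone cost of non-zeros: an approximation ratio for CBG, and a convergence theorem for IHT with CBG projection. They are Theorems 1 and 2 of his appendix, and we keep this numbering. We prove both from the definitions. Our contribution is the proof of Theorem 2.

The difficulty in Theorem 2 is the projection. If CBG keeps the coordinates $S$ of a vector $z$ and the target support is $S^*$, one must show that $\|z_{S^*\setminus S}\|_2$ is small compared with $\|z_{S\setminus S^*}\|_2$. The original proof first establishes Theorem 1 and then splits the greedy run at an auxiliary budget. In the first phase, Theorem 1 shows that the collected squared norm reaches $\|z_{S^*}\|_2^2-\epsilon$. A separate estimate bounds the gain in the second phase. The first phase is responsible for a $\log(1/\epsilon)$ term in the budget.

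We instead charge the selected elements of $S^*$ for their *cost*. This cost is bounded regardless of when they are selected, so most of the budget is spent outside $S^*$. Summing the greedy inequality over the elements outside $S^*$ gives the required comparison directly, with no additive error (Lemma 2). Theorem 1, the auxiliary budget and the two phases all drop out of the convergence proof.

### 1.1 Related Work

For cardinality constraints, Jain et al. (2014, Lemma 1) showed that hard thresholding has small relative error when the sparsity level is relaxed. Shen and Li (2018) and Liu and Barber (2018) gave sharp bounds of a related kind. Our Lemma 2 carries this comparison of kept and discarded entries over to non-additive costs. For additive weights, Rauhut and Ward (2016) used a similar averaging over entries sorted by magnitude-to-weight ratio. Jo (2013) applied it to weighted IHT with exact projection under a restricted isometry condition.

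Jain et al. (2016) analyzed IHT with greedy projection for overlapping groups. Their proof also passes through a greedy approximation guarantee. Their budget depends logarithmically on $1/\epsilon$ unless the projection is exact.

Several ingredients below are not new. The greedy inequality (3), and the passage from a projection bound to convergence, follow Sakaue (2019). The proof of Theorem 1 is the usual recursion for budgeted greedy algorithms (Khuller et al., 1999; Sviridenko, 2004), and is included for completeness.

## 2 BACKGROUND

Let $[d]:=\{1,\dots,d\}$. For $z\in\mathbb R^{d}$ and $S\subseteq[d]$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. The set functions $F$ and $G$ on $[d]$ are monotone and vanish on $\emptyset$. We write $F(A\mid S):=F(A\cup S)-F(S)$, likewise for $G$, and identify $j$ with $\{j\}$.

**Set-function parameters.** Let $\rho:=\max_{j,S}G(j\mid S)$. The other parameters are used only through the following inequalities.

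- The *submodularity ratio* $\gamma_{S,k}\ge0$ satisfies $\sum_{j\in A}F(j\mid L)\ge\gamma_{S,k}F(A\mid L)$ whenever $L\subseteq S$, $A\cap L=\emptyset$ and $|A|\le k$.
- The *superadditivity ratio* $\beta_k$ satisfies $\beta_k\sum_{j\in A}G(j)\le G(A)$ whenever $|A|\le k$.
- The *restricted inverse curvature* $\theta$ satisfies $\theta\,G(j\mid S)\le G(j)$ whenever $j\notin S$.

**Budgets.** The algorithms run with a budget $c\ge0$, and $\mathcal F:=\{S: G(S)\le c\}$. They are compared with a set $S^*$ of size $k^*$ satisfying $G(S^*)\le c^*$. Throughout, $c^*$, $\theta$ and $\beta_{k^*}$ are positive, as they must be in the original proofs, which divide by them. We put
$$B:=\frac{c^*}{\theta\beta_{k^*}}.$$

**Loss.** A function $l$ is *$\mu_s$-restricted strongly convex (RSC)* and *$\nu_s$-restricted smooth (RSM)*, where $0<\mu_s\le\nu_s$, if
$$\frac{\mu_s}2\|y-x\|_2^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac{\nu_s}2\|y-x\|_2^2$$
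whenever $x$ and $y$ are supported in a common set of size at most $s$.

## 3 COST-BENEFIT GREEDY

> **Algorithm 1** CBG
>
> 1. Start with $S=\emptyset$ and the candidate set $R=[d]$.
> 2. While $R\neq\emptyset$, remove from $R$ an element $j$ maximizing $F(j\mid S)/G(j\mid S)$. *Accept* $j$ into $S$ if $G(S\cup\{j\})\le c$, and *reject* it otherwise.
> 3. Return $S$.

Algorithm 1 addresses the problem
$$\underset{S\subseteq[d]}{\text{maximize}}\ \ F(S)\qquad\text{subject to}\qquad G(S)\le c.$$
Ties are broken arbitrarily, a positive number divided by zero is $+\infty$, and $0/0$ may be given any value. In every case, the chosen element $j$ satisfies
$$G(j\mid S)\,F(j'\mid S)\le G(j'\mid S)\,F(j\mid S)\qquad\text{for every candidate } j'.\tag{1}$$

Let $j_1,\dots,j_n$ be the elements accepted before the first rejection, in order, with $n=d$ if nothing is rejected. Put $S_i:=\{j_1,\dots,j_i\}$, $S_0:=\emptyset$ and $a_i:=G(j_i\mid S_{i-1})$. The output $S$ contains $S_n$. The first rejected element, if there is one, has marginal cost at most $\rho$ and does not fit in the budget. Hence
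$$\sum_{i=1}^n a_i=G(S_n)>c-\rho\qquad\text{if } S\ne[d].\tag{2}$$

**Lemma 1.** *We have $\sum_{i:\,j_i\in S^*}a_i\le B$, and for each $i\in[n]$,*
$$a_i\sum_{j\in S^*\setminus S_{i-1}}F(j\mid S_{i-1})\le B\,F(j_i\mid S_{i-1}).\tag{3}$$

*Proof.* Every marginal cost of an element $j$ is at most $G(j)/\theta$, and
$$\sum_{j\in S^*}\frac{G(j)}\theta\le\frac{G(S^*)}{\theta\beta_{k^*}}\le B.$$
So the marginal costs of distinct elements of $S^*$ add up to at most $B$, even when they are taken with respect to different sets. This gives the first claim. Nothing is rejected before iteration $i$, so every $j'\in S^*\setminus S_{i-1}$ is a candidate in that iteration. Summing (1) over these $j'$ and using the same cost bound gives (3). ∎

The next theorem is not used in Section 4. Its original statement also assumes $\min\{c,c^*\}\ge\rho$, which we do not need.

**Theorem 1.** *Let $S$ be the set returned by CBG, and let $S^*$ satisfy $G(S^*)\le c^*$ and $|S^*|=k^*$. With the parameters of Section 2,*
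$$F(S)\ge\left(1-\exp\left(-\theta\beta_{k^*}\gamma_{S,k^*}\cdot\frac{c-\rho}{c^*}\right)\right)F(S^*).$$

*Proof.* We may assume $F(S)<F(S^*)$. Then $S\neq[d]$, and each gap $\Delta_i:=F(S^*)-F(S_i)$ is positive. Write $\gamma:=\gamma_{S,k^*}$. The sum in (3) is at least $\gamma F(S^*\mid S_{i-1})\ge\gamma\Delta_{i-1}$, and $F(j_i\mid S_{i-1})=\Delta_{i-1}-\Delta_i$. Therefore
$$\Delta_i\le(1-\gamma a_i/B)\,\Delta_{i-1}\le e^{-\gamma a_i/B}\Delta_{i-1}.$$
By (2), $F(S^*)-F(S)\le\Delta_n\le e^{-\gamma(c-\rho)/B}F(S^*)$. ∎

## 4 IHT WITH CBG PROJECTION

> **Algorithm 2** IHT with CBG projection
>
> 1. Choose $x_0\in\mathbb R^d$.
> 2. For $t=0,\dots,T-1$, set $g_t=x_t-\eta\nabla l(x_t)$ and $x_{t+1}=\mathcal P_c(g_t)$.
> 3. Return $x_T$.

Algorithm 2 addresses the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\qquad\text{subject to}\qquad G(\operatorname{supp}(x))\le c.$$
Here $\mathcal P_c(z):=z_S$, where $S$ is the output of Algorithm 1 for the objective $F(A)=\|z_A\|_2^2$. By monotonicity of $G$, the support of $\mathcal P_c(z)$ belongs to $\mathcal F$.

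**Lemma 2.** *Let $z\in\mathbb R^d$ and $S:=\operatorname{supp}(\mathcal P_c(z))$. For every $S^*$ with $G(S^*)\le c^*$ and $|S^*|=k^*$,*
$$(c-\rho-B)\,\|z_{S^*\setminus S}\|_2^2\le B\,\|z_{S\setminus S^*}\|_2^2.$$

*Proof.* The output of CBG differs from $S$ only at indices where $z$ vanishes, so we may take $S$ to be that output. If $S=[d]$, the left side is zero. Otherwise, since $S^*\setminus S\subseteq S^*\setminus S_{i-1}$, inequality (3) gives
$$a_i\,\|z_{S^*\setminus S}\|_2^2\le B\,z_{j_i}^2\qquad(i\in[n]).$$
Sum this over those $i$ with $j_i\notin S^*$. On the left, these $a_i$ add up to more than $c-\rho-B$, by (2) and the first claim of Lemma 1. On the right, the $j_i$ are distinct elements of $S\setminus S^*$. ∎

A *target solution* is a vector $x^*$ whose support $S^*$ satisfies $G(S^*)\le c^*$ and $\nabla l(x^*)_{S^*}=0$. We put $k^*:=|S^*|$. These are the properties of $x^*$ used in Sakaue's proof. Every minimizer of $l$ under the budget $c^*$ has them, because all vectors supported in its support are feasible.

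Case (a) below is Sakaue's theorem, without his hypothesis $c^*\ge\rho$. Case (b) is the version without the logarithm.

**Theorem 2.** *Let $x^*$ be a target solution and $B=c^*/(\theta\beta_{k^*})$. Put $k:=\max_{0\le t\le T}\|x_t\|_0$ and $\omega:=\max_{0\le t\le T}\|g_t\|_2$. Suppose that $l$ is twice continuously differentiable, $\mu_{2k+k^*}$-RSC and $\nu_{2k+k^*}$-RSM. Write $\mu,\nu$ for these constants, let $\kappa:=\nu/\mu$, and take $\eta=1/\nu$. Assume one of the following:*

*(a) $\epsilon>0$ and $c\ge4\kappa^2B+2B\log\dfrac{\omega}{2\epsilon}+2\rho$;*

*(b) $\epsilon\ge0$ and $c\ge(4\kappa^2+1)B+\rho$.*

*Then, for $0\le t<T$,*
$$\|x_{t+1}-x^*\|_2\le\left(1-\frac1{2\kappa}\right)\|x_t-x^*\|_2+\zeta+\frac\epsilon\kappa,\tag{4}$$
*where $\zeta:=\frac1\nu\left(1+\frac1{2\kappa}\right)\max_{S\in\mathcal F}\|\nabla l(x^*)_S\|_2$. In particular, if $\epsilon>0$ and $T\ge2\kappa\log(\|x_0-x^*\|_2/\epsilon)$, then*
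$$\|x_T-x^*\|_2\le3\epsilon+2\kappa\zeta.$$

*Proof.* Fix $t$, and let $S:=\operatorname{supp}(x_{t+1})$ and $U:=S\cup S^*$. Since $x_{t+1}=(g_t)_S$, we can write
$$x_{t+1}-x^*=v-r,\qquad\text{where}\quad v:=(g_t-x^*)_U,\quad r:=(g_t)_{S^*\setminus S}.$$

We first show that
$$4\kappa^2\|r\|_2^2\le\|v\|_2^2+4\epsilon^2.\tag{5}$$
This is clear if $r=0$, so assume $0<\|r\|_2\le\omega$. Either budget condition implies
$$\frac{c-\rho-B}{B}\ge4\kappa^2-\frac{4\epsilon^2}{\omega^2}.$$
For (b) this is immediate, and for (a) it follows from $-\log u\ge1-u$ with $u=4\epsilon^2/\omega^2$. The vectors $v$ and $g_t$ agree on $S\setminus S^*$, so Lemma 2 with $z=g_t$ gives $(4\kappa^2-4\epsilon^2/\omega^2)\|r\|_2^2\le\|v\|_2^2$. Since $\|r\|_2\le\omega$, this proves (5).

We next bound $v$. With $H:=\int_0^1\nabla^2l(x^*+s(x_t-x^*))\,ds$, we have
$$g_t-x^*=\left(I-\frac H\nu\right)(x_t-x^*)-\frac1\nu\nabla l(x^*).$$
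The set $W:=U\cup\operatorname{supp}(x_t)$ has at most $2k+k^*$ elements. Letting $y\to x$ in the RSC and RSM inequalities shows that, at every point supported in $W$, the $W\times W$ block of the Hessian has its eigenvalues in $[\mu,\nu]$. Both $x_t$ and $x^*$ are supported in $W$, so the same holds for the $W\times W$ block of $H$. Hence that block of $I-H/\nu$ has spectral norm at most $1-1/\kappa$. Restricting the last display to $U\subseteq W$ and using $\nabla l(x^*)_{S^*}=0$, we get
$$\|v\|_2\le\left(1-\frac1\kappa\right)\|x_t-x^*\|_2+\frac1\nu\|\nabla l(x^*)_S\|_2.\tag{6}$$

Inequality (4) now follows:
$$\begin{aligned}
\|x_{t+1}-x^*\|_2&\le\|v\|_2+\|r\|_2\\
&\le\left(1+\frac1{2\kappa}\right)\|v\|_2+\frac\epsilon\kappa&&\because\ (5)\\
&\le\left(1+\frac1{2\kappa}\right)\left(1-\frac1\kappa\right)\|x_t-x^*\|_2+\zeta+\frac\epsilon\kappa&&\because\ (6)\text{ and }S\in\mathcal F\\
&\le\left(1-\frac1{2\kappa}\right)\|x_t-x^*\|_2+\zeta+\frac\epsilon\kappa.
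\end{aligned}$$
Iterating (4) and bounding the geometric series by $2\kappa$ gives
$$\|x_T-x^*\|_2\le e^{-T/(2\kappa)}\|x_0-x^*\|_2+2\kappa\zeta+2\epsilon.$$
For the stated $T$, the first term is at most $\epsilon$. ∎

Condition (b) involves neither $\epsilon$ nor $\omega$, and it is weaker than (a) whenever $0<\epsilon\le\omega/4$. If (b) holds and $\nabla l(x^*)=0$, taking $\epsilon=0$ gives $\|x_t-x^*\|_2\le(1-\frac1{2\kappa})^t\|x_0-x^*\|_2$ for all $t\le T$. In that case the inexact projection leaves no residual error.
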